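\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\Tanh}{\mathrm{Tanh}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\ee}{\mathrm{e}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{A short convergence proof for payload trajectory tracking\\ of aerial transportation systems with variable-length cable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yu \emph{et al.} recently proposed a payload tracking controller for a multirotor with a variable-length cable. Their convergence proof combines three Lyapunov analyses with two versions of Barbalat's lemma, a singular perturbation reduction and a cascade theorem. This paper gives a self-contained proof in which one elementary estimate for a damped oscillator is applied in turn to the attitude, the cable and the payload. This is possible because the saturated position feedback lets the commanded thrust grow at most quadratically in time, whereas the attitude error decays exponentially. It is assumed that the references have bounded derivatives and keep the cable length positive, that the initial cable errors lie inside the barriers, that the initial attitude error is below $180^\circ$, and that the motion stays away from the singularities of the control law. Then, for any positive gains and a sufficiently fast attitude loop, all tracking errors of the full model converge to zero exponentially.
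\end{abstract}

\section{Introduction}
A multirotor with a suspended payload is usually controlled through nested loops: the attitude directs the thrust, the thrust steers the cable, and the cable moves the payload. Each loop is easy to analyze alone. The main work in a stability proof is to account for their interaction.

A common approach is to separate time scales. Lee \emph{et al.} \cite{LLM} prove exponential stability of a geometric attitude controller, and Sreenath \emph{et al.} \cite{SLK} and Lee \cite{Lee} connect this controller to the dynamics of a suspended load by singular perturbation theory. Another approach treats the loops as a cascade and restricts the growth of the coupling terms \cite{JSK,PLP}. Direct proofs exist for some related systems. Goodarzi \emph{et al.} \cite{GLL} stabilize a payload on a flexible cable by a Lyapunov analysis of the full model, and Lopez \cite{Lopez} treats a vehicle without payload through a chain of scalar differential inequalities.

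For a cable of variable length, Zeng \emph{et al.} \cite{ZKS} design a geometric payload tracking controller. Yu \emph{et al.} \cite{Yu} propose a backstepping controller with saturated position feedback and with barriers on the cable length and direction errors. Their main result \cite[Theorem 3]{Yu} states that all tracking errors tend to zero. Its proof, which appears to be the only one available, uses both of the approaches above. It also takes the desired angular velocity of the cable to be bounded, although this signal depends on the payload velocity error, whose boundedness is among the conclusions.

This paper proves that theorem directly. Its contributions are the following.
\begin{enumerate}
\item The attitude, cable and payload errors are written in one common form, and a single decay lemma handles all three. No Barbalat lemma, singular perturbation theorem, cascade theorem or external attitude result is used.
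\item The couplings are controlled by the saturation. It limits the thrust to quadratic growth in time and, after one integration by parts, bounds the desired angular velocity of the cable in mean square. No a priori bound on either signal is needed, and the convergence obtained is exponential.
\end{enumerate}
The statement in \cite{Yu} lists no hypotheses. Here they are made explicit in Assumptions \ref{A:ref}--\ref{A:reg}: regular references, admissible initial errors and a nonsingular control law. As in \cite{Yu}, the attitude loop must be sufficiently fast. Remarks \ref{R:hyp} and \ref{R:nec} compare these conditions with that paper.

The controller and the potential functions below are those of \cite{Yu,LLM}. Adding a position--velocity cross term to the energy is a classical device \cite{BM,LLM} that is also used in \cite{Yu}, and playing exponential decay against polynomial growth is familiar from cascade theory \cite{JSK}.

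Section \ref{sec:problem} recalls the model and Section \ref{sec:control} the controller. Section \ref{sec:stability} contains the proof, and Section \ref{sec:conclusions} closes the paper.

\section{Problem Statement}\label{sec:problem}
\subsection{Notations}
Bold letters denote vectors, $\|\cdot\|$ is the Euclidean norm, and $\bm e_3=[0,0,1]^\top$. The matrix $\hat{\bm a}$ satisfies $\hat{\bm a}\bm b=\bm a\times\bm b$, and $(\hat{\bm a})^\vee=\bm a$. For a unit vector $\bm q$ one has $\hat{\bm q}^2=\bm q\bm q^\top-I$. The map $\Tanh$ applies $\tanh$ to each component.

\subsection{Dynamic Model}
The payload has mass $m_L$, position $\bm x_L$ and velocity $\bm v_L$. The cable has length $L>0$, direction $\bm q\in S^2$ and angular velocity $\bm\omega\perp\bm q$. The multirotor has mass $m_Q$, inertia $J\succ0$, attitude $R\in SO(3)$ and angular velocity $\bm\Omega$. The inputs are the thrust $f$, the torque $\bm\tau$ and the hoisting force $f_L$. With gravitational acceleration $g$, the model of \cite{Yu} is
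\begin{align}
&\dot{\bm x}_L=\bm v_L,\qquad m_L\dot{\bm v}_L=f_L\bm q-m_Lg\bm e_3,\label{M:x}\\
&m_Q\ddot L=\tfrac{m_Q+m_L}{m_L}f_L+m_QL\|\dot{\bm q}\|^2-\bm q^\top fR\bm e_3,\label{M:L}\\
&\dot{\bm q}=\bm\omega\times\bm q,\qquad m_QL\dot{\bm\omega}=-\bm q\times fR\bm e_3-2m_Q\dot L\bm\omega,\label{M:q}\\
&\dot R=R\hat{\bm\Omega},\qquad J\dot{\bm\Omega}=\bm\tau-\bm\Omega\times J\bm\Omega.\label{M:R}
\end{align}

\subsection{Control Objective and Error Kinematics}
Let $\bm x_{Ld}$ and $L_d$ be the references. The controller supplies a desired direction $\bm q_d$ and a desired attitude $R_d$. Put $\bm\omega_d=\bm q_d\times\dot{\bm q}_d$, $\bm\Omega_d=(R_d^\top\dot R_d)^\vee$ and $E=R_d^\top R$. The errors are
\begin{gather*}
\bm e_x=\bm x_L-\bm x_{Ld},\qquad \bm e_v=\dot{\bm e}_x,\qquad e_L=L-L_d,\\
\bm e_q=\bm q_d\times\bm q,\qquad \bm e_\omega=\bm\omega+\hat{\bm q}^2\bm\omega_d,\qquad \Psi_q=1-\bm q_d^\top\bm q,\\
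\bm e_R=\tfrac12(E-E^\top)^\vee,\qquad \bm e_\Omega=\bm\Omega-E^\top\bm\Omega_d,\qquad \Psi_R=\tfrac12\tr(I-E).
\end{gather*}
Both $\bm e_q$ and $\bm e_\omega$ are orthogonal to $\bm q$. The objective is
\[
\bm e:=(\bm e_x,\bm e_v,e_L,\dot e_L,\bm e_q,\bm e_\omega,\bm e_R,\bm e_\Omega)\to\bm 0_{20\times1}.
\]

The definitions give $\dot{\bm q}_d=\bm\omega_d\times\bm q_d$, $\dot{\bm q}=(\bm\omega_d+\bm e_\omega)\times\bm q$ and $\dot E=E\hat{\bm e}_\Omega$. Moreover, $\Psi_R=1-\cos\phi$ and $\|\bm e_R\|=\sin\phi$, where $\phi\in[0,\pi]$ is the rotation angle of $E$. The same formulas hold for $\Psi_q$ and $\bm e_q$ with the angle between $\bm q$ and $\bm q_d$. Hence
\begin{align}
\|\bm e_q\|^2&=\Psi_q(2-\Psi_q),\qquad \dot\Psi_q=\bm e_q^\top\bm e_\omega,\label{K:q}\\
\|\bm e_R\|^2&=\Psi_R(2-\Psi_R),\qquad \dot\Psi_R=\bm e_R^\top\bm e_\Omega,\qquad \|\dot{\bm e}_R\|\le\|\bm e_\Omega\|.\label{K:R}
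\end{align}
Expanding the two triple products in $\dot{\bm e}_q=\dot{\bm q}_d\times\bm q+\bm q_d\times\dot{\bm q}$ gives
\[
\dot{\bm e}_q=(\bm\omega_d^\top\bm q)\bm q_d+(\bm q_d^\top\bm q)\bm e_\omega-(\bm q_d^\top\bm e_\omega)\bm q .
\]
The component of $\bm q$ orthogonal to $\bm q_d$ has length $\|\bm e_q\|$, and so does the component of $\bm q_d$ orthogonal to $\bm q$. Since $\bm\omega_d\perp\bm q_d$ and $\bm e_\omega\perp\bm q$, it follows that
\begin{equation}\label{K:cross}
\dot{\bm e}_q^\top\bm e_\omega=(\bm q_d^\top\bm q)\|\bm e_\omega\|^2+(\bm\omega_d^\top\bm q)(\bm q_d^\top\bm e_\omega)\le\|\bm e_\omega\|^2+\|\bm\omega_d\|\|\bm e_\omega\|\|\bm e_q\|^2 .
\end{equation}

\section{Controller and Closed-Loop System}\label{sec:control}
\subsection{Control Law}
Let $K_p=\diag(k_{pi})$ and $K_d=\diag(k_{di})$. All gains are positive, $\iota>0$ and $\varrho,\epsilon\in(0,1)$. On the safe set $\{|e_L|<\iota,\ \Psi_q<\varrho^2\}$, write
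\[
\kappa_L=k_{pl}+\frac{k_a}{\iota^2-e_L^2},\qquad \kappa_q=k_q+\frac{k_b}{\varrho^2-\Psi_q}.
\]
The controller of \cite{Yu} is
\begin{align}
\bm F_L&=-K_p\Tanh(\bm e_x)-K_d\Tanh(\bm e_v)+m_L(\ddot{\bm x}_{Ld}+g\bm e_3),\label{C:FL}\\
\bm q_d&=-\bm F_L/\|\bm F_L\|,\qquad f_L=\bm F_L^\top\bm q,\label{C:qd}\\
f_c&=-\kappa_Le_L-k_{dl}\dot e_L-\tfrac{m_Q+m_L}{m_L}f_L-m_QL\|\dot{\bm q}\|^2+m_Q\ddot L_d,\label{C:fc}\\
\bm w&=-\kappa_q\bm e_q-k_\omega\bm e_\omega-(\bm q^\top\bm\omega_d)\dot{\bm q}-\hat{\bm q}^2\dot{\bm\omega}_d+2(\dot L/L)\bm\omega,\label{C:w}\\
\bm F_c&=-f_c\bm q+m_QL\,\bm q\times\bm w,\qquad f=\bm F_c^\top R\bm e_3,\label{C:Fc}\\
\bm\tau&=-\epsilon^{-2}k_R\bm e_R-\epsilon^{-1}k_\Omega\bm e_\Omega+\bm\Omega\times J\bm\Omega-J(\hat{\bm\Omega}E^\top\bm\Omega_d-E^\top\dot{\bm\Omega}_d).\label{C:tau}
\end{align}
The third and second columns of $R_d$ are the unit vectors along $\bm F_c$ and $\bm F_c\times\bm r_{1a}$, where $\bm r_{1a}(t)$ is a chosen unit vector of class $\mathcal C^2$. Time derivatives are evaluated along the model. Thus $\bm F_c$ is a function of $(t,\bm x_L,\bm v_L,L,\dot L,\bm q,\bm\omega)$, and $\bm\Omega_d$ is a function of these variables and $R$. In particular, $\bm e(0)$ does not depend on $\epsilon$.

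\subsection{Error Dynamics}
Define the force errors $\bm\Delta_L=f_L\bm q-\bm F_L$ and $\bm\Delta_c=fR\bm e_3-\bm F_c$. Since $\bm w\perp\bm q$, one has $-\bm q\times\bm F_c=m_QL\bm w$. Also,
\[
\dot{\bm e}_\omega=\dot{\bm\omega}+\hat{\bm q}^2\dot{\bm\omega}_d+(\bm q^\top\bm\omega_d)\dot{\bm q}+(\dot{\bm q}^\top\bm\omega_d)\bm q,\qquad
\dot{\bm e}_\Omega=\dot{\bm\Omega}+\hat{\bm\Omega}E^\top\bm\Omega_d-E^\top\dot{\bm\Omega}_d .
\]
Inserting the controller into \eqref{M:x}--\eqref{M:R} therefore gives the exact equations
\begin{align}
\epsilon^2J\dot{\bm e}_\Omega&=-k_R\bm e_R-\epsilon k_\Omega\bm e_\Omega,\label{E:R}\\
m_Q\ddot e_L&=-\kappa_Le_L-k_{dl}\dot e_L-\bm q^\top\bm\Delta_c,\label{E:L}\\
\dot{\bm e}_\omega&=-\kappa_q\bm e_q-k_\omega\bm e_\omega-\frac{\bm q\times\bm\Delta_c}{m_QL}+(\dot{\bm q}^\top\bm\omega_d)\bm q,\label{E:q}\\
m_L\dot{\bm e}_v&=-K_p\Tanh(\bm e_x)-K_d\Tanh(\bm e_v)+\bm\Delta_L.\label{E:x}
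\end{align}
The vectors $f_L\bm q$ and $fR\bm e_3$ are the orthogonal projections of $\bm F_L$ and $\bm F_c$ onto the lines spanned by $\bm q$ and $R\bm e_3$. The rotation $E$ moves a unit vector by at most $2\sin(\phi/2)=\sqrt{2\Psi_R}$. Consequently,
\begin{equation}\label{E:Delta}
\|\bm\Delta_L\|=\|\bm F_L\|\|\bm e_q\|,\qquad \|\bm\Delta_c\|\le\|\bm F_c\|\|R\bm e_3-R_d\bm e_3\|\le\|\bm F_c\|\sqrt{2\Psi_R}.
\end{equation}

\subsection{Assumptions}
Let $[0,T)$ be the maximal interval on which the solution exists in the domain of the control law, that is, in the safe set with $\bm F_L\ne\bm0$ and $\bm F_c\times\bm r_{1a}\ne\bm0$.

\begin{assumption}\label{A:ref}
The references $\bm x_{Ld}\in\mathcal C^6$ and $L_d\in\mathcal C^4$ are defined on $[0,\infty)$, the signals $\ddot{\bm x}_{Ld}$, $\bm x_{Ld}^{(3)}$, $\bm x_{Ld}^{(4)}$, $L_d$, $\dot L_d$, $\ddot L_d$ are bounded, and $L_d\ge\iota$.
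\end{assumption}

\begin{assumption}\label{A:init}
Initially, $|e_L|<\iota$, $\Psi_q<\varrho^2$ and $\Psi_R<2$. Let $\eta>0$ be such that these inequalities hold with margin $\eta$ and $\delta:=\|\bm e(0)\|\le1/\eta$.
\end{assumption}

\begin{assumption}\label{A:reg}
The solution stays away from the singularities of $\bm q_d$ and $R_d$: for a given $\mu>0$, $\|\bm F_L\|\ge\mu$ on $[0,T)$, and $\inf_{[0,T)}\|\bm F_c\times\bm r_{1a}\|>0$ if $T<\infty$.
\end{assumption}

The signal $L_d$ may be the output of the online generator of \cite{Yu}, which imposes bounds on $L_d$ and its derivatives as constraints.

\section{Stability Analysis}\label{sec:stability}
A decay lemma is proved first, and is then applied to the attitude, the cable and the payload. The letters $C$ and $c$ denote positive constants that may change from one occurrence to the next. They depend only on the physical parameters, the gains, $\iota$, $\varrho$, $\eta$, $\mu$ and the bounds in Assumption \ref{A:ref}. They never depend on $t$, $T$ or $\epsilon$. ``For small $\epsilon$'' means for all $\epsilon$ below a threshold that depends on the same data.

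Each loop will be written as a damped oscillator with position $\bm p$, velocity $\bm v$, potential $U$ and input $\bm u$:
\begin{equation}\label{O}
M\dot{\bm v}=-A\bm p-B\bm v+\bm u+\bm n,\qquad \dot U=\bm v^\top A\bm p,\qquad \bm n\perp\bm p,\bm v .
\end{equation}
Here $M$, $A(t)$ and $B(t)$ are symmetric positive definite, and $M$ is constant. The energy $V=U+\frac12\bm v^\top M\bm v$ satisfies
\begin{equation}\label{O:V}
\dot V=-\bm v^\top B\bm v+\bm v^\top\bm u .
\end{equation}

\begin{lemma}\label{L}
Let \eqref{O} hold on $[0,T)$ and put $\bm z=(\bm p,\bm v)$. Suppose that, for constants $K\ge1$, $\delta\ge0$ and a continuous function $a\ge0$, the following hold on $[0,T)$:
\begin{enumerate}
\item[(i)] the eigenvalues of $M,A,B$ lie in $[1/K,K]$, and $\|\bm p\|^2/K\le U\le K\|\bm p\|^2$;
\item[(ii)] $\dot{\bm p}^\top M\bm v\le K\|\bm v\|^2+a\|\bm p\|^2$, and $\int_0^ta\le K\sqrt{1+t}$;
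\item[(iii)] $\|\bm z(0)\|\le\delta$, and $\|\bm u\|\le K\delta\ee^{-t/K}$.
\end{enumerate}
Then $\|\bm z\|\le C\delta\ee^{-ct}$ on $[0,T)$, where $C$ and $c$ depend only on $K$.
\end{lemma}

\begin{proof}
By \eqref{O}, \eqref{O:V} and Young's inequality,
\[
\dot V\le-\tfrac1{2K}\|\bm v\|^2+\tfrac K2\|\bm u\|^2,\qquad
\tfrac{d}{dt}(\bm p^\top M\bm v)\le\left(a-\tfrac1{2K}\right)\|\bm p\|^2+2K^3\|\bm v\|^2+K\|\bm u\|^2 .
\]
Hence $W=8K^4V+\bm p^\top M\bm v$ satisfies $\|\bm z\|^2\le W\le C\|\bm z\|^2$ and
\[
\dot W\le(a-\alpha)W+C\delta^2\ee^{-2t/K}
\]
for some $\alpha\in(0,1/K]$ depending only on $K$. Integrating this linear inequality gives
$W\le C\delta^2\exp(K\sqrt{1+t}-\alpha t)\le C\delta^2\ee^{-\alpha t/2}$.
\end{proof}

The first application recovers \cite[Proposition 1]{LLM} in a rescaled form.

\begin{theorem}\label{T:att}
Under Assumptions \ref{A:ref} and \ref{A:init}, for small $\epsilon$,
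\[
\sqrt{\Psi_R}+\|\bm e_R\|+\epsilon\|\bm e_\Omega\|\le C\delta\ee^{-ct/\epsilon}\quad\text{on }[0,T).
\]
\end{theorem}

\begin{proof}
In the time variable $t/\epsilon$, equation \eqref{E:R} has the form \eqref{O} with
\[
\bm p=\bm e_R,\quad \bm v=\epsilon\bm e_\Omega,\quad M=J,\quad A=k_RI,\quad B=k_\Omega I,\quad U=k_R\Psi_R,\quad \bm u=\bm n=\bm0 .
\]
For small $\epsilon$, one has $V(0)\le k_R(2-\eta)+C\epsilon^2\le k_R(2-\eta/2)$. Since $V$ does not increase, $\Psi_R\le2-\eta/2$ throughout. Now \eqref{K:R} gives (i), and also (ii) with $a=0$. Condition (iii) is immediate, so Lemma \ref{L} applies.
\end{proof}

\begin{theorem}\label{T:cable}
Under Assumptions \ref{A:ref}--\ref{A:reg}, for small $\epsilon$, the following hold on $[0,T)$:
\begin{enumerate}
\item[1)] $|e_L|\le\iota-c$ and $\Psi_q\le\varrho^2-c$;
\item[2)] $\|(e_L,\dot e_L,\bm e_q,\bm e_\omega)\|\le C\delta\ee^{-ct}$.
\end{enumerate}
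\end{theorem}

\begin{proof}
\emph{Step 1: Consequences of the saturation.} By \eqref{C:FL}, $\|\bm F_L\|\le C$. From
\begin{equation}\label{S:ev}
m_L\dot{\bm e}_v=\bm q\bm q^\top\bm F_L-m_L(\ddot{\bm x}_{Ld}+g\bm e_3)
\end{equation}
one gets $\|\dot{\bm e}_v\|\le C$, and so $\|\bm e_v\|\le C(1+t)$. Let $\bm\sigma=\Tanh(\bm e_x)$. Since $0\le\tanh'\le1$, one has $\|\dot{\bm\sigma}\|\le\|\bm e_v\|$ and
\[
\int_0^t\|\dot{\bm\sigma}\|^2\le\int_0^t\dot{\bm\sigma}^\top\bm e_v=\big[\bm\sigma^\top\bm e_v\big]_0^t-\int_0^t\bm\sigma^\top\dot{\bm e}_v\le C(1+t).
\]
Moreover, $\mu\|\bm\omega_d\|\le\|\dot{\bm F}_L\|\le C(1+\|\dot{\bm\sigma}\|)$ by \eqref{C:FL} and \eqref{C:qd}. Thus
\begin{equation}\label{S:wd}
\|\dot{\bm F}_L\|+\|\bm\omega_d\|\le C(1+t),\qquad \int_0^t\|\bm\omega_d\|^2\le C(1+t).
\end{equation}

\emph{Step 2: The barriers are not approached.} By \eqref{K:q}, equations \eqref{E:L} and \eqref{E:q} together have the form \eqref{O} with
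\begin{gather*}
\bm p=(e_L,\bm e_q),\quad \bm v=(\dot e_L,\bm e_\omega),\quad
\bm u=-\Big(\bm q^\top\bm\Delta_c,\frac{\bm q\times\bm\Delta_c}{m_QL}\Big),\quad
\bm n=\big(0,(\dot{\bm q}^\top\bm\omega_d)\bm q\big),\\
M=\diag(m_Q,I),\qquad A=\diag(\kappa_L,\kappa_qI),\qquad B=\diag(k_{dl},k_\omega I),\\
U=\frac{k_{pl}}2e_L^2+\frac{k_a}2\ln\frac{\iota^2}{\iota^2-e_L^2}+k_q\Psi_q+k_b\ln\frac{\varrho^2}{\varrho^2-\Psi_q}.
\end{gather*}
Assumption \ref{A:init} gives $V(0)\le C$. Let $[0,T_1)$ be the largest initial subinterval of $[0,T)$ on which $V<V(0)+1$. The rest of this step takes place on $[0,T_1)$.

Every term of $V$ is nonnegative, so claim 1) holds there. Hence $L\ge c$, and $L$, $|\dot L|$, $\kappa_L$, $\kappa_q$, $\|\bm v\|$ are at most $C$. By \eqref{S:wd},
$\|\dot{\bm q}\|=\|\bm\omega\|\le\|\bm e_\omega\|+\|\bm\omega_d\|\le C(1+t)$.
Differentiating \eqref{S:ev} then gives $\|\ddot{\bm e}_v\|\le C(1+t)$. From \eqref{C:FL}--\eqref{C:Fc} one obtains, successively,
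\begin{align*}
\|\ddot{\bm F}_L\|&\le C(1+\|\bm e_v\|^2+\|\ddot{\bm e}_v\|)\le C(1+t)^2,\\
\|\dot{\bm\omega}_d\|&\le\|\ddot{\bm q}_d\|\le C(\|\ddot{\bm F}_L\|+\|\dot{\bm F}_L\|^2)\le C(1+t)^2,\\
\|\bm F_c\|&\le C(1+\|\bm\omega\|^2+\|\bm\omega_d\|^2+\|\dot{\bm\omega}_d\|)\le C(1+t)^2 .
\end{align*}
The decay of the attitude error outweighs this growth. Indeed, by \eqref{E:Delta}, Theorem \ref{T:att} and $t\le t/\epsilon$,
\begin{equation}\label{S:u}
\|\bm u\|\le C\delta(1+t/\epsilon)^2\ee^{-ct/\epsilon}\le C\delta\ee^{-ct/(2\epsilon)} .
\end{equation}
Applying Young's inequality to \eqref{O:V} and integrating yields
\begin{equation}\label{S:V}
V(t)+c\int_0^t\|\bm v\|^2\le V(0)+C\int_0^t\|\bm u\|^2\le V(0)+C\epsilon .
\end{equation}
For small $\epsilon$ the right side is at most $V(0)+\frac12$. By continuity, $T_1=T$, which proves 1).

\emph{Step 3: Decay.} Condition (i) follows from 1), from $\Psi_q\le\|\bm e_q\|^2\le2\Psi_q$, and from $0\le\ln\frac1{1-y}\le\frac y{1-y}$ for $0\le y<1$. By \eqref{K:cross}, condition (ii) holds with $a=\|\bm\omega_d\|\|\bm e_\omega\|$, because \eqref{S:wd} and \eqref{S:V} give
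\[
\int_0^ta\le\Big(\int_0^t\|\bm\omega_d\|^2\Big)^{1/2}\Big(\int_0^t\|\bm e_\omega\|^2\Big)^{1/2}\le C\sqrt{1+t}.
\]
Condition (iii) follows from \eqref{S:u}. Lemma \ref{L} now gives 2).
\end{proof}

The last application completes the proof of the main theorem of \cite{Yu}, with a rate.

\begin{theorem}\label{T:main}
Fix any positive gains, any $\eta,\mu>0$ and the bounds in Assumption \ref{A:ref}. There is $\epsilon^*>0$ such that, for $0<\epsilon<\epsilon^*$, every solution of \eqref{M:x}--\eqref{M:R} under the control law \eqref{C:FL}--\eqref{C:tau} that satisfies Assumptions \ref{A:ref}--\ref{A:reg} exists for all $t\ge0$, remains in the safe set, and obeys
\begin{equation}\label{S:main}
\|\bm e(t)\|\le C\epsilon^{-1}\|\bm e(0)\|\ee^{-ct}.
\end{equation}
In particular,
\[
\lim_{t\to\infty}\big[\bm e_x^\top,\bm e_v^\top,e_L,\dot e_L,\bm e_q^\top,\bm e_\omega^\top,\bm e_R^\top,\bm e_\Omega^\top\big]^\top=\bm0_{20\times1}.
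\]
\end{theorem}

\begin{proof}
The functions $h(y)=\tanh(y)/y$ and $\ln(\cosh y)/y^2$ extend to positive continuous functions on $\mathbb R$. Equation \eqref{E:x} has the form \eqref{O} with $\bm p=\bm e_x$, $\bm v=\bm e_v$, $M=m_LI$, $\bm u=\bm\Delta_L$, $\bm n=\bm0$ and
\[
A=\diag\big(k_{pi}h(e_{xi})\big),\qquad B=\diag\big(k_{di}h(e_{vi})\big),\qquad U=\sum_{i=1}^3k_{pi}\ln\cosh e_{xi}.
\]
By \eqref{E:Delta} and Theorem \ref{T:cable}, $\|\bm u\|\le C\delta\ee^{-ct}$, which gives (iii). By \eqref{O:V},
\[
\dot V\le\|\bm v\|\|\bm u\|\le C(1+V)\ee^{-ct},
\]
so $V\le C$. Hence $\|\bm e_x\|+\|\bm e_v\|\le C$, which gives (i). Since $\dot{\bm p}=\bm v$, (ii) holds with $a=0$. Lemma \ref{L} yields $\|(\bm e_x,\bm e_v)\|\le C\delta\ee^{-ct}$. Together with Theorems \ref{T:att} and \ref{T:cable}, this proves \eqref{S:main} on $[0,T)$.

Suppose that $T<\infty$. By \eqref{S:main} and \eqref{S:wd}, all states other than $\bm\Omega$ are bounded. By Theorem \ref{T:cable} and Assumption \ref{A:reg}, they stay away from the barriers, from $L=0$ and from the singularities. Thus $\bm\Omega_d$ is bounded, and so is $\bm\Omega=\bm e_\Omega+E^\top\bm\Omega_d$. The solution stays in a compact subset of the domain of the control law and can be continued, contrary to the definition of $T$. Therefore $T=\infty$.
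\end{proof}

\begin{remark}\label{R:hyp}
The assumptions compare with \cite{Yu} as follows. The initial conditions on the cable are those of its Theorem 2. The condition $\Psi_R(0)<2$ and the smallness of $\epsilon$ come with the attitude result and the limit $\epsilon\to0$ that it invokes. It also needs $\ddot{\bm x}_{Ld}$ bounded, $L$ positive, and $\bm q_d$, $R_d$ and $\dot{\bm\Omega}_d$ defined. The margin $\mu$ and the bounds on $\bm x_{Ld}^{(3)}$ and $\bm x_{Ld}^{(4)}$ are not written there. In the estimates above they serve only to control $\bm\omega_d$ and $\dot{\bm\omega}_d$. They take the place of the bound on $\bm\omega_d$ assumed in \cite{Yu} and of the boundedness required by the singular perturbation step. If $\bm\omega_d$ and $\dot{\bm\omega}_d$ are instead assumed bounded, the estimates hold as they stand, and only the bound $\|\bm F_L\|\le C$ is needed from Step 1.

Assumption \ref{A:reg} can be checked in advance in some cases. Its first part holds for every solution if $k_{p3}+k_{d3}+\mu\le m_L(g+\bm e_3^\top\ddot{\bm x}_{Ld})$ for all $t$. If $\|\bm F_L\|$ and $\|\bm F_c\times\bm r_{1a}\|$ are at least $2\mu$ along the zero-error motion, both parts hold for sufficiently small $\delta$. Indeed, \eqref{S:main} is valid until one of these norms first falls to $\mu$, and for small $\delta$ it keeps both uniformly close to their zero-error values.
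\end{remark}

\begin{remark}\label{R:nec}
Convergence cannot hold for all initial attitudes, nor for all initial angular velocities with a single $\epsilon$. Take $J=I$ and constant references, and let $E$ be the rotation through $\phi(t)$ about $[1,0,1]^\top/\sqrt2$. Then \eqref{E:R} is the damped pendulum $\epsilon^2\ddot\phi=-k_R\sin\phi-\epsilon k_\Omega\dot\phi$. It has the solution $\phi\equiv\pi$, and a separatrix solution with $0<\phi(0)<\pi$ and $\phi\to\pi$. In both cases $f=\|\bm F_c\|(1+\cos\phi)/2$. If $\bm e\to\bm0$, then $\bm F_c$ is bounded, $f\to0$, $f_L\to-m_Lg$ and $\dot{\bm q}\to\bm0$. Equation \eqref{M:L} then gives $m_Q\ddot L\to-(m_Q+m_L)g$, which contradicts $\dot L\to0$.
\end{remark}

\section{Conclusions}\label{sec:conclusions}
The convergence theorem of \cite{Yu} has been derived from one estimate for a damped oscillator, applied three times to the exact closed-loop equations. For regular references, admissible initial errors, a nonsingular control law and a sufficiently fast attitude loop, the cable errors remain inside their barriers and all tracking errors decay exponentially. The threshold $\epsilon^*$ has not been optimized, and finding a value sharp enough for tuning would be a useful next step.

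\end{document}
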